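# How to Prove Zeroth-Order Boosting by Adding Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A booster does not need derivatives to weight its examples: slopes of secants of the loss can take their place. Nock and Mansour built the algorithm SecBoost on this idea and gave a convergence theorem that assumes no convexity, smoothness or continuity of the loss. Their proof goes through higher-order quantum derivatives and a generalization of Bregman divergences. How much of this is needed?

We obtain their bound, with the same constants and for every loss, by adding two inequalities and completing a square. The only slope that could cause trouble appears in both inequalities, with opposite signs. The argument also exposes an index shift in the original: its proof applies the offset oracle's guarantee to the offset of the preceding round. A two-round example shows that the statement is false as printed. We therefore prove it under the condition that the original proof uses, in a slightly more general form. For smooth losses, we also recover the bound for the uncorrected algorithm under mild conditions.

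## 1 Introduction

Boosting turns a learner that barely beats random guessing into an accurate one [7]. Most boosters weight examples by the derivative of a loss [4, 8], and their analyses bound the error of a Taylor expansion. Nock and Mansour [9] proposed to use loss values only. Their main theorem [9, Section 5.2] bounds the training loss of their algorithm, SecBoost, for an arbitrary function $F:\mathbb R\to\mathbb R$.

Since no Taylor expansion is available, they develop a substitute. They introduce Bregman secant distortions and bound them from below. They expand finite differences of every order by induction and deduce a shift formula. They then rewrite the expected distortion in several stages and control two remainders.

**In this paper**, we show that no expansion is needed. Let $s$ be the slope of a secant at an example's new edge, and let $e$ be the displacement of that edge. The condition on offsets bounds the change in loss *minus* $es$. The condition on curvature bounds the average of $es$. Their sum bounds the change in training loss, whatever $s$ may be.

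The two conditions must of course refer to the same secant. They do in the proof of [9], but not in its pseudocode, and the theorem fails for the pseudocode read literally (Proposition 5.2). Theorem 5.4 makes the requirement explicit and otherwise keeps the class of losses, the parameter ranges and the constants of [9]. Proofs are in the Appendix. That of the main theorem, in Section A.1, uses only the definitions and the elementary inequality (3).

## 2 Related work

The closest work is [9], and we know of no other proof of its theorem. The algorithm, the quantities in the bound and the two conditions that we add together all come from there. We also keep its outer frame, a quadratic bound for each round followed by a telescoping sum. That frame is classical in gradient boosting [8], and [9] adapts it from Nock and Williamson [10]. Our contribution is the direct derivation of the bound for one round, together with the correction and the result for smooth losses.

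The bound for one round turns out to be a sufficient-decrease condition in the sense of Armijo [1]. Berahas, Cao and Scheinberg [2] study such conditions with estimated gradients. Grubb and Bagnell [5] showed that ordinary gradient boosting can fail on non-smooth convex losses, and our counterexample likewise uses a kink. In the convex case of Section 5.3, we turn an approximate subgradient into a quadratic upper bound with an additive error. This idea is familiar from the inexact oracles of Devolder, Glineur and Nesterov [3].

## 3 Definitions and notations

We follow the notation of [9]. The sample is $S=\{(x_i,y_i):i\in[m]\}$, where $[m]=\{1,\dots,m\}$ and $y_i\in\{-1,1\}$. The symbol $\mathbb E$ denotes the uniform average over $i\in[m]$. A loss is any function $F:\mathbb R\to\mathbb R$, and the training loss of a real-valued classifier $H$ is
$$F(S,H)=\mathbb E\,[F(y_iH(x_i))].$$

Starting from a constant $H_0=h_0$, the booster forms $H_t=H_{t-1}+\alpha_th_t$, where $h_t$ comes from the weak learner. We write $F_0=F(S,H_0)$. The edges and their displacements are
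$$\tilde e_{ti}=y_iH_t(x_i),\qquad e_{ti}=\tilde e_{ti}-\tilde e_{(t-1)i}=\alpha_ty_ih_t(x_i).$$

## 4 $v$-derivatives and secant gaps

This section recalls what is needed to state the algorithm. For an *offset* $v\ne0$, the $v$-derivative [6] is the secant slope
$$\delta_vF(z)=\frac{F(z+v)-F(z)}{v}.$$
For $e,v\neq0$, its second-order version is
$$\delta_{\{e,v\}}F(z)=\frac{F(z+e+v)-F(z+e)-F(z+v)+F(z)}{ev}=\frac{\delta_vF(z+e)-\delta_vF(z)}{e}.\tag{1}$$

The *secant gap*, called optimal Bregman information in [9], measures how far a secant rises above $F$:
$$Q^*_F(z,z',v)=\sup_{r\in J}\ \{F(z)+(r-z)\,\delta_vF(z)-F(r)\}.\tag{2}$$
Here $J$ is the closed segment between $z$ and $z+v$ if $F$ is convex, and between $z$ and $z'$ otherwise. As noted in [9],
$$F(z)+(z'-z)\,\delta_vF(z)-F(z')\le Q^*_F(z,z',v).\tag{3}$$
Indeed, if $z'\in J$, take $r=z'$. If not, then $F$ is convex and lies above its secant outside $J$. The left side is then at most $0$, which is the value obtained in (2) at $r=z$.

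## 5 Boosting with loss values only

The standing assumption is that of [9].

**Assumption 5.1.** For all $t\geq 1$ and $i\in[m]$, $0<|h_t(x_i)|<\infty$. We set $M_t=\max_i|h_t(x_i)|$.

### 5.1 Algorithm: SecBoost

#### 5.1.1 General steps

SecBoost starts from $h_0$ and offsets $v_{0i}=v_0\neq0$. Round $t=1,\dots,T$ proceeds as follows.

**Step 1 (weak learner).** Set
$$w_{ti}=-\delta_{v_{(t-1)i}}F(\tilde e_{(t-1)i}),\tag{4}$$
and stop if all these weights vanish. Obtain $h_t$ by calling the weak learner with weights $|w_{ti}|$ and labels $y_i\operatorname{sign}(w_{ti})$. Let $\eta_t=\mathbb E[w_{ti}y_ih_t(x_i)]$.

**Step 2 (leveraging coefficient).** Choose $\alpha_t$, $\overline W_{2,t}>0$, $\varepsilon_t>0$ and $\pi_t\in(0,1)$ such that
$$\alpha_t=\frac{\lambda_t\,\eta_t}{2(1+\varepsilon_t)M_t^2\,\overline W_{2,t}}\quad\text{for some }\lambda_t\in[1-\pi_t,1+\pi_t],\tag{5}$$
$$\mathbb E\left[\delta_{\{e_{ti},v_{(t-1)i}\}}F(\tilde e_{(t-1)i})\cdot\frac{h_t(x_i)^2}{M_t^2}\right]\le\overline W_{2,t}.\tag{6}$$
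Set $H_t=H_{t-1}+\alpha_th_t$, and write $B_t=\alpha_t^2M_t^2\,\overline W_{2,t}$.

**Step 3 (offset oracle).** For each $i$, obtain $v_{ti}\ne0$ with
$$Q^*_F(\tilde e_{ti},\tilde e_{(t-1)i},v_{ti})\le\varepsilon_tB_t.\tag{7}$$
If some $i$ has no such offset, return $H_t$.

Two procedures for Step 2 are given in [9]. Both are designed to meet (5) and (6), which is all we use. As (6) implicitly does, we take $\eta_t\neq0$. A round with $\eta_t=0$ leaves the classifier unchanged and contributes zero to (8) below.

For $t=1$, the pseudocode of [9] evaluates (4) at $h_0$, whereas its analysis uses $y_ih_0$. We follow the analysis. The two agree when $h_0=0$ or when all labels are positive.

#### 5.1.2 Which offset is tested

Define the normalized edge, the absolute mean weight and the accumulated progress by
$$\tilde\eta_t=\frac{\eta_t}{M_t\,\mathbb E|w_{ti}|},\qquad \overline W_{1,t}=|\mathbb E\,w_{ti}|,\qquad \Gamma_T=\sum_{t=1}^T\frac{\overline W_{1,t}^2\,(1-\pi_t^2)}{\overline W_{2,t}\,(1+\varepsilon_t)}\,\tilde\eta_t^2.\tag{8}$$
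The theorem of [9] asserts that, for every $z^*$ with $F(z^*)\le F_0$,
$$\Gamma_T\ge4\,(F_0-F(z^*))\quad\Longrightarrow\quad F(S,H_T)\le F(z^*).\tag{9}$$

Its proof defines $Q^*_{ti}$ as $Q^*_F(\tilde e_{ti},\tilde e_{(t-1)i},v_{(t-1)i})$ and invokes the oracle to bound it by $\varepsilon_tB_t$. But the oracle's guarantee (7) concerns $v_{ti}$. No other argument can close this gap.

**Proposition 5.2.** *For $F(z)=|z|$ and a single positive example, there is a two-round run of Steps 1–3 that satisfies Assumption 5.1, has $\tilde\eta_1=\tilde\eta_2=1$, and violates (9).*

(Proof in Appendix, Section A.2.) The missing requirement is that (6) and (7) use the same secant at the new edge.

**Definition 5.3.** Round $t$ is *matched* if there are offsets $u_1,\dots,u_m\ne0$ such that, with $s_i=\delta_{u_i}F(\tilde e_{ti})$,
$$Q^*_F(\tilde e_{ti},\tilde e_{(t-1)i},u_i)\le\varepsilon_tB_t\quad\text{for all }i,\tag{10}$$
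$$\mathbb E\left[\frac{s_i+w_{ti}}{e_{ti}}\cdot\frac{h_t(x_i)^2}{M_t^2}\right]\le\overline W_{2,t}.\tag{11}$$

This covers both ways of aligning the indices.

- **Old offsets, $u_i=v_{(t-1)i}$.** By (1) and (4), condition (11) is exactly (6). Condition (10) is exactly the bound on $Q^*_{ti}$ used in [9]. So every run to which the original proof applies has matched rounds.
- **New offsets, $u_i=v_{ti}$.** Condition (10) is exactly (7). Condition (11) is (6) with the second-order difference replaced by the variation of the weights, $(w_{ti}-w_{(t+1)i})/e_{ti}$. The two quantities are informally linked in [9, Section 5.1].

### 5.2 Convergence of SecBoost

**Theorem 5.4.** *Let $F:\mathbb R\to\mathbb R$ be arbitrary. Suppose that Assumption 5.1 holds and that rounds $1,\dots,T$ are matched. Then*
$$F(S,H_T)\le F_0-\Gamma_T/4.\tag{12}$$
*In particular, (9) holds for every $z^*$.*

(Proof in Appendix, Section A.1.)

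**Boosting-compliant convergence.** The weak learning and weight regularity assumptions of [9] bound each term of $\Gamma_T$ from below. Substituting them in (8) gives the rate stated there.

**Corollary 5.5.** *In the setting of Theorem 5.4, suppose that $|\tilde\eta_t|\ge\gamma>0$ and $\overline W_{1,t}^2/\overline W_{2,t}\ge\rho>0$ for all $t$. Then $F(S,H_T)\le F(z^*)$ as soon as*
$$T\ge\frac{4(F_0-F(z^*))}{\gamma^2\rho}\cdot\frac{1+\max_{t\in[T]}\varepsilon_t}{1-\max_{t\in[T]}\pi_t^2}.$$

### 5.3 Smooth losses without matching

Call $F$ *$\beta$-smooth* if it is differentiable and $F'$ is $\beta$-Lipschitz. For such losses, [9] proposes $\overline W_{2,t}=2\beta$. The error caused by an old offset can then be charged to the round that produced it, so Steps 1–3 can be left as they are.

**Theorem 5.6.** *Suppose that Assumption 5.1 holds, $F$ is $\beta$-smooth, and $\overline W_{2,t}\ge\beta$ for all $t$. Suppose also that $F$ is convex, or that $|v_{ti}|\le|e_{ti}|$ for all $t\ge1$ and all $i$. Then every $T$-round run of Steps 1–3 satisfies*
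$$F(S,H_T)\le F_0-\Gamma_T/4+\beta v_0^2/4.$$
*If $\overline W_{2,1}\ge2\beta$ and $|v_0|\le|\alpha_1|M_1$, the last term can be dropped, and (9) holds.*

(Proof in Appendix, Section A.3.) The convex case covers the logistic and square losses with any valid oracle. The other case covers oracles that search between the last two edges, such as the one in the appendix of [9].

## 6 Discussion

The proof of Theorem 5.4 shows why the loss can be arbitrary. Regularity would be needed to estimate the slopes $s_i$, but they cancel before any estimate is required.

It also shows how to enforce the guarantee in an implementation. Matching serves only to obtain inequality (13) below. By (5), we have $(1+\varepsilon_t)B_t=\lambda_t\alpha_t\eta_t/2$, so that inequality reads
$$F(S,H_t)\le F(S,H_{t-1})-(1-\lambda_t/2)\,\alpha_t\eta_t.$$
This is Armijo's test with secant weights in place of a gradient. Checking it takes one new evaluation of the training loss and no maximization over an interval. Every matched round passes it. A booster that keeps only the rounds passing it satisfies (12) over those rounds, for any loss and any choice of offsets.

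Like the statement in [9], Theorem 5.4 converts accumulated progress into a decrease of the loss. It does not promise that a run accumulates enough progress to reach a given target. That depends on the weak learner and on the offsets, especially near a local minimum.

## 7 Conclusion

The convergence bound for SecBoost follows by adding its offset condition to its curvature condition, provided that both refer to the same secant. This proviso cannot be dropped for general losses, or even for convex Lipschitz ones. A natural next question is how to choose offsets for a given non-smooth loss so that rounds remain matched for as long as possible.

# Appendix

## A Supplementary material on proofs

### A.1 Proof of Theorem 5.4

Fix a round $t$. Apply (3) with $(z,z',v)=(\tilde e_{ti},\tilde e_{(t-1)i},u_i)$, use (10), and average over $i$:
$$F(S,H_t)-F(S,H_{t-1})-\mathbb E[e_{ti}s_i]\le\varepsilon_tB_t.$$
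Multiply (11) by $\alpha_t^2M_t^2$, noting that $\alpha_t^2h_t(x_i)^2=e_{ti}^2$ and $\mathbb E[e_{ti}w_{ti}]=\alpha_t\eta_t$:
$$\mathbb E[e_{ti}s_i]+\alpha_t\eta_t\le B_t.$$
Add the two inequalities:
$$F(S,H_{t-1})-F(S,H_t)\ge\alpha_t\eta_t-(1+\varepsilon_t)B_t.\tag{13}$$
Now substitute (5), and use $|\eta_t|/M_t=|\tilde\eta_t|\,\mathbb E|w_{ti}|\ge|\tilde\eta_t|\,\overline W_{1,t}$:
$$\alpha_t\eta_t-(1+\varepsilon_t)B_t=\frac{\bigl(1-(\lambda_t-1)^2\bigr)\,\eta_t^2}{4(1+\varepsilon_t)M_t^2\,\overline W_{2,t}}\ge\frac{(1-\pi_t^2)\,\overline W_{1,t}^2\,\tilde\eta_t^2}{4(1+\varepsilon_t)\,\overline W_{2,t}}.\tag{14}$$
Summing over $t$ gives (12). ∎

### A.2 Proof of Proposition 5.2

Take $m=1$, $y_1=1$, $F(z)=|z|$ and $h_0=v_0=-4$. In both rounds, let $h_t\equiv1$ and $\varepsilon_t=\pi_t=1/2$. Dropping the index $i$, the run is as follows.

| $t$ | $\tilde e_{t-1}$ | $v_{t-1}$ | $w_t=\eta_t$ | $\overline W_{2,t}$ | $\lambda_t$ | $\alpha_t$ | $\tilde e_t$ | $v_t$ |
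|---|---|---|---|---|---|---|---|---|
| 1 | $-4$ | $-4$ | $1$ | $1/24$ | $1/2$ | $4$ | $0$ | $-4$ |
| 2 | $0$ | $-4$ | $1$ | $1/2$ | $3/2$ | $1$ | $1$ | $-1$ |

We have $\delta_{-4}F(-4)=\delta_{-4}F(0)=-1$ and $\delta_{-4}F(1)=-1/2$. This gives the weights (4). It also shows that the left side of (6) is $0$ in round 1 and $1/2$ in round 2, so (6) holds. Condition (5) reads $\alpha_t=\lambda_t/(3\overline W_{2,t})$ and holds in both rounds. Finally, $F$ is affine on $[-4,0]$ and on $[0,1]$, so both gaps in (7) are zero. The run is therefore valid.

Here $F_0=4$ and $\tilde\eta_t=\overline W_{1,t}=1$, so
$$\Gamma_2=\frac{3/4}{3/2}\,(24+2)=13=4\,\bigl(F_0-F(3/4)\bigr).$$
With $z^*=3/4$, (9) would give $F(S,H_2)\le3/4$. But $F(S,H_2)=1$. ∎

The inequality used in [9] fails in round 2: the old offset has gap $Q_F^*(1,0,-4)=3/2$, while $\varepsilon_2B_2=1/4$.

### A.3 Proof of Theorem 5.6

Put
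$$G_{ti}(r)=F(\tilde e_{(t-1)i}+r)-F(\tilde e_{(t-1)i})+r\,w_{ti},\qquad R_t=\mathbb E[G_{ti}(e_{ti})].$$
Then $F(S,H_t)-F(S,H_{t-1})=R_t-\alpha_t\eta_t$. Since (14) does not use matching, it suffices to prove
$$\sum_{t=1}^TR_t\le\sum_{t=1}^T(1+\varepsilon_t)B_t+\frac{\beta v_0^2}{4}.\tag{15}$$

Abbreviate $G=G_{ti}$, $e=e_{ti}$ and $v=v_{(t-1)i}$, and note that $\beta e^2\le B_t$. Since $G(0)=0$ and $G'$ is $\beta$-Lipschitz,
$$|G(r)-rG'(0)|\le\beta r^2/2\quad\text{for all }r.\tag{16}$$
By (4), $G(v)=0$, so (16) gives $|G'(0)|\le\beta|v|/2$. Hence
$$G(e)\le\frac{\beta|ev|}{2}+\frac{\beta e^2}{2}\le\frac{3\beta e^2}{4}+\frac{\beta v^2}{4}.\tag{17}$$
In particular, $R_1\le3B_1/4+\beta v_0^2/4$. For $t\ge2$, we distinguish two cases.

**Case 1: $|v_{ti}|\le|e_{ti}|$ throughout.** Then $\beta v^2\le B_{t-1}$, so (17) gives $R_t\le3B_t/4+B_{t-1}/4$. Summing yields (15).

**Case 2: $F$ is convex.** The gap (2) then does not depend on $z'$. So (3), together with (7) in round $t-1$, gives $-G(r)\le\varepsilon_{t-1}B_{t-1}$ for every real $r$. Applying (16) at $r=e$ and $r=-e$, we obtain
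$$G(e)\le\beta e^2-G(-e)\le B_t+\varepsilon_{t-1}B_{t-1}.$$
Averaging over $i$ and summing over $t$ again yields (15).

Finally, suppose that $\overline W_{2,1}\ge2\beta$ and $|v_0|\le|\alpha_1|M_1$. Then (17) gives $R_1\le\beta\alpha_1^2M_1^2\le B_1/2$. In both cases, (15) then holds without its last term. ∎
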